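# Exact Error Exponents for Estimation with Hidden Identities Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $n$ users holds one entry of a list of $d$ real numbers. A server must estimate the list, while local differential privacy (LDP) conceals which entry each user holds. Girgis, Data, and Diggavi bounded the mean squared error by a quantity of order $1/n$ and left lower bounds open. We show that the minimax risk is exponentially small, and we find its exponent, including the leading constant, at high privacy and for long lists. For example, with known frequencies $\alpha_1\le\dots\le\alpha_d$, fixed $d$, and $\epsilon\to0$, the squared risk decays as $\exp\big(-(1+o(1))\,n\epsilon^2/(6\sum_{j\le\min(d,4)}\alpha_j^{-2})\big)$. We also give finite-sample bounds, covering large $\epsilon$, whose exponents match up to absolute constants.**

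## I. Introduction

Under local differential privacy, users randomize their own data before a server sees it. Girgis, Data, and Diggavi [1] introduced a problem in which the sensitive information is a position in a list. User $i$ knows an index $a_i$ and the entry $\theta_{a_i}$, and the server wants the whole vector $\boldsymbol\theta$. For instance, $a_i$ may be a location and $\theta_{a_i}$ a reading taken there.

Suppose that the entries lie in an interval of length $b$ and that a fraction $\alpha_j$ of the users hold entry $j$. For $\epsilon=O(1)$, Theorems 1 and 2 of [1] bound the squared risk by
$$O\Big(\frac{b^2}{\epsilon^2n}\sum_j\frac1{\alpha_j^2}\Big)\qquad\text{and}\qquad O\Big(\frac{db^2}{\delta^2\epsilon^2n}\Big).\tag{1}$$
The first bound assumes that $\boldsymbol\alpha$ is known, and the second only that all $\alpha_j\ge\delta$. Both come from averaging noisy values. However, users with a common index hold exactly the same number, so they can vote for it instead. We ask how small the risk can then be made.

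**Our contributions.** The following results hold for every loss $\ell_p^p$ with $p\ge1$.

- For known frequencies, we determine the exact exponent of the minimax risk as $\epsilon\to0$ (Theorem 1). Unless $d$ is exponentially large, it depends only on the four rarest entries.
- For unknown frequencies, we determine the exact exponent as $\epsilon\to0$, and also for bounded $\epsilon$ as $d\to\infty$ (Theorem 2).
- We prove finite-sample upper and lower bounds that do not require $\epsilon=O(1)$ (Theorem 3).

**Related work:** The closest privacy result is due to Kent, Berrett, and Yu [2]. When *all* users know the same parameter, they use quantization and private voting to obtain exponentially small risk. The constants in their upper and lower exponents do not match. Quantization and heavy-hitter protocols [3], [4] would likewise give our problem a risk of $e^{-cn\epsilon^2\delta^2}$, with an unspecified $c$, when $\epsilon\le1$ and $n\epsilon^2\delta^2\gtrsim\log d$. Thus the voting idea is known; our contribution is the optimal exponents and the matching lower bounds. One mode of our mechanism is the optimized unary encoding of [5]. Key-value and multi-group aggregation [6], [7] allow values to differ within a group, which is a different problem.

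Our lower bounds are related to parameter modulation. For a Gaussian channel with energy $A$ and moments $p\ge2$, Burnashev [8] proved that the optimal exponent is $pA/(4(p+1))$. For very noisy channels and $p\ge1$, Merhav [9] achieves this exponent, and his channel-coding converse is $A/4$. These results do not cover our reports, which are non-Gaussian, not identically distributed, and dependent through the assignment. We therefore prove the bound we need directly. Its two-part change of measure follows the idea of the straight-line bound [10], and it uses a discrete analogue of Duncan's relation between information and prediction error [11].

**Paper organization.** Section II gives the model, Section III the results and the algorithm, and Section IV the proofs.

## II. Problem Formulation

Let $d\ge2$ and $\boldsymbol\theta\in[0,1]^d$. For an interval of length $b$, every $\ell_p^p$ risk is multiplied by $b^p$. An assignment $\mathbf a\in[d]^n$ gives index $j$ to $n_j=n\alpha_j\ge1$ users. We write
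$$\alpha_*=\min_j\alpha_j,\qquad \sigma=\sinh^2\frac\epsilon2=\frac{(e^\epsilon-1)^2}{4e^\epsilon},\qquad c_p=\frac p{4(p+1)}.$$

### A. Local Differential Privacy (LDP) Mechanisms

The users independently send reports $Y_i\sim Q_i(\cdot|a_i,\theta_{a_i})$. As in [1, Definition 1], the mechanism $Q_i$ is $\epsilon$-LDP if
$$Q_i(\cdot|j,x)\le e^\epsilon Q_i(\cdot|l,x')\qquad\text{for all }j\ne l\text{ and }x,x'\in[0,1].\tag{2}$$
The mechanisms and their output spaces may differ between users.

### B. Minimax Risk Estimation

Consider
$$\inf_{Q^n}\inf_{\hat{\boldsymbol\theta}}\sup_{\boldsymbol\theta}\sup_{\mathbf a}\mathbb E\|\hat{\boldsymbol\theta}(Y^n)-\boldsymbol\theta\|_p^p .$$
We denote this risk by $r_p^{\boldsymbol\alpha}$ when $\mathbf a$ ranges over assignments with given frequencies $\boldsymbol\alpha$. We denote it by $r_p^\delta$ when $\mathbf a$ ranges over assignments with $\alpha_*\ge\delta$. In that case we may assume that $n\delta$ is an integer and $\delta\le1/d$. The risks $r_\infty$ for the loss $\|\cdot\|_\infty$ satisfy $r_1/d\le r_\infty\le r_1$.

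## III. Main Results

In asymptotic statements, $p\ge1$ is fixed and all other parameters may vary with $n$. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_d)$, let
$$v_j=v_j(\lambda)=\lambda_0+4\lambda_j .$$

### A. An $\epsilon$-LDP Algorithm and the Exact Exponent for Known Frequencies

**Theorem 1.** *Let $\Phi(t)=\min_\lambda\sum_{j=1}^d\exp(-tn\sigma\alpha_j^2v_j)$. Suppose that $\epsilon\to0$ and $n\epsilon^2\alpha_*^2\to\infty$. Then, for every $\gamma\in(0,c_p)$ and all large $n$,*
$$\Phi(c_p+\gamma)\le r_p^{\boldsymbol\alpha}\le\Phi(c_p-\gamma).\tag{3}$$
*In particular, order the frequencies so that $\alpha_1\le\dots\le\alpha_d$, and let $A=n\epsilon^2/\sum_{j\le\min(d,4)}\alpha_j^{-2}$. If $\log d=o(A)$, then*
$$r_2^{\boldsymbol\alpha}=e^{-(1+o(1))A/6},\qquad r_1^{\boldsymbol\alpha}=e^{-(1+o(1))A/8},\qquad r_\infty^{\boldsymbol\alpha}=e^{-(1+o(1))A/8}.\tag{4}$$

---
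**Algorithm 1** VOTE-EST: $\epsilon$-LDP estimation by weighted voting

**Inputs:** Lower bounds $\beta_j\le\alpha_j$, a probability vector $\lambda$, and $p,\epsilon$.

1. Set $q=1/(e^\epsilon+1)$, $\Delta=\frac12-q$, $u_j=\frac12\beta_j\sinh\epsilon$, and
$$E_j=\frac{n\sigma\beta_j^2v_j}{4(1+2u_j)},\qquad K_j=\lceil e^{E_j/(p+1)}\rceil .$$
For each $j$, divide $[0,1]$ into $K_j$ equal cells. Let $w_j(0)=1$, $w_j(j)=2$, and $w_j(l)=0$ otherwise.
2. User $i$ draws a mode $J_i\sim\lambda$. It sends $J_i$ and independent bits $B_i(j,k)$ for $j\in[d]$, $k\in[K_j]$. The bit of its own index and cell has mean $q+\Delta w_{a_i}(J_i)$. All other bits have mean $q$.
3. The server takes $\hat\theta_j$ to be the midpoint of a cell $k$ maximizing $T_{jk}=\sum_iB_i(j,k)\log(1+u_jw_j(J_i))$.

---

Mode $0$ serves all indices at once. Mode $j$ serves only index $j$, with twice the amplitude. This is possible because (2) compares only distinct indices, and it explains the number four in Theorem 1.

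**Lemma 1.** *VOTE-EST is $\epsilon$-LDP, and $\mathbb E|\hat\theta_j-\theta_j|^p\le2e^{-pE_j/(p+1)}$ for every $j$.*

For $\lambda_0=1$ and $\epsilon=O(1)$, the total risk is at most $2\sum_je^{-cn\epsilon^2\beta_j^2}$. Since $e^{-x}\le1/x$, this implies (1) for every $n$.

### B. The Exact Exponent for the General Case

**Theorem 2.** *Let $A=\max(1,4/d)\,n\delta^2\sinh^2(\epsilon/2)\to\infty$. Suppose that either*

*(a) $\epsilon\to0$, or*

*(b) $\epsilon=O(1)$, $d\to\infty$, and $\limsup d\delta<1$.*

*Then*
$$r_p^\delta=d\,e^{-(c_p+o(1))A}.\tag{5}$$

Here $c_2=1/6$ and $c_1=1/8$. No relation between $A$ and $\log d$ is needed.

### C. Finite-Sample Bounds at Every Privacy Level

**Theorem 3.** *Let $(r_p,\boldsymbol\beta)$ be either $(r_p^{\boldsymbol\alpha},\boldsymbol\alpha)$ or $(r_p^\delta,(\delta,\dots,\delta))$, and let $\beta_*=\min_j\beta_j$. There are absolute constants $c,C>0$ such that, whenever $\epsilon\le1$ or $n\beta_*\ge d$,*
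$$2^{-p-3}\sum_j(1+\sigma\beta_j)^{-Cn\beta_j}\le r_p\le C\sum_j(1+\sigma\beta_j)^{-cn\beta_j}.\tag{6}$$

Since $d\le1/\beta_*$, the consistency condition $n\beta_*=\omega(\sqrt n)$ of [1] eventually implies $n\beta_*\ge d$.

**Remark 1.** If (2) is also required for $j=l$, the same proofs give Theorems 1 and 2 with $\lambda_0=1$. The values of $A$ become $n\sigma\alpha_*^2$ and $n\sigma\delta^2$.

**Remark 2.** When $\epsilon$ and $d$ are both fixed, we determine the exponent only up to a constant factor. Like the theorems of [1], ours concern non-interactive mechanisms and exactly shared values, with no limit on report length.

## IV. Proofs

We use twice the standard fact that a random variable in $[a,a']$ with mean $\mu$ has variance at most $(a'-\mu)(\mu-a)$.

### A. Proof of Lemma 1

**Proof of $\epsilon$-LDP.** The mode is independent of the data. Given the mode, take densities relative to independent $\mathrm{Bern}(q)$ bits. In mode $0$, the density takes the values $1/(2q)$ and $1/(2(1-q))$, whose ratio is $e^\epsilon$. In mode $l$, it equals $1$ if $a_i\ne l$ and $e^{\pm\epsilon}$ if $a_i=l$. This gives (2).

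**Proof of the risk bound.** Fix $j$, its true cell $k^*$, and $k\ne k^*$. Write $u=u_j$, $w=w_j(J_i)$, $z=1+uw$, and $s=q(1-q)$. Given the mode, the mean of $z^{B_i(j,k)-B_i(j,k^*)}$ for $a_i\ne j$ is
$$(1-q+qz)(1-q+q/z)=1+su^2w^2/z .$$
For $a_i=j$, it is smaller by $(1-q+qz)\Delta uw^2/z\ge\Delta uw^2/z$.

Let $\bar w=\mathbb E[w^2/z]\ge v_j/(1+2u)$. Since $u=\beta_j\Delta/(2s)$ and $\Delta^2/s=\sigma$, Chernoff's bound gives
$$\Pr(T_{jk}\ge T_{jk^*})\le e^{n\bar w(su^2-\beta_j\Delta u)}=e^{-n\bar w\sigma\beta_j^2/4}\le e^{-E_j}.$$
Therefore
$$\mathbb E|\hat\theta_j-\theta_j|^p\le K_j^{-p}+(K_j-1)e^{-E_j}\le2e^{-pE_j/(p+1)}.\qquad\blacksquare\tag{7}$$

### B. A Lower Bound for Weak Independent Observations

**Lemma 2.** *Fix $p\ge1$ and $\gamma>0$. There are priors $\pi_A$, $A>0$, each supported on finitely many rationals in $[0,1]$, such that for every $B\ge2$ the following holds with some $\eta,A_0>0$.*

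*Let $A\ge A_0$ and $X\sim\pi_A$. Given $X=x$, let $Z_1,\dots,Z_T$ be independent, where $Z_t$ has density $1+h_{t,x}\in[1/B,B]$ relative to a probability measure $M_t$. With norms taken under $M_t$, suppose that*
$$V:=\sum_t\mathbb E\|h_{t,X}-\mathbb Eh_{t,X}\|_2^2\le A,\qquad \tau:=\sum_t\max_x\|h_{t,x}\|_3^3\le\eta A .$$
*Then every estimator satisfies $\mathbb E|\hat X(Z)-X|^p\ge e^{-(c_p+\gamma)A}$.*

*Proof.* We find a digit of $X$ that a weaker observation cannot determine. We then turn that observation into an imitation of $Z$ and bound the likelihood ratio.

Let $\nu=2/(p+1)$ and $\gamma'=\gamma/10$. Fix $L\ge2$ with $c_p\frac{L+1}{L-1}\le c_p+\gamma/2$, and let $N=\lceil e^{\nu A/(8(L-1))}\rceil$. Define $\pi_A$ as the law of
$$X=\sum_{k=1}^L2D_k(2N)^{-k},$$
where the digits $D_k$ are independent and uniform on $\{0,\dots,N-1\}$. Two support points that first differ in digit $k$ are at least $(2N)^{-k}$ apart.

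It suffices to prove that the bound eventually holds along any sequence of instances with $A\to\infty$ and $\tau=o(A)$. Constants may depend on $p,\gamma,B$. Let $\tau_t$ be the $t$-th term of $\tau$. For densities $1+f$ and $1+g$ bounded above and away from zero, Taylor's theorem gives
$$\mathrm{KL}(1+f\,\|\,1+g)=\tfrac12\|f-g\|_2^2+O(\|f\|_3^3+\|g\|_3^3),\tag{8}$$
$$\int(1+f)\log^2\frac{1+f}{1+g}=O(\|f-g\|_2^2).\tag{9}$$

**Step 1: An undetermined digit.** Independently for each $t$, let $W_t$ be an erasure with probability $1-\nu$. Otherwise draw it from the density $1+h_{t,X}/2$. Comparing with the densities $1+\mathbb Eh_{t,X}/2$ and using (8), we get
$$I(X;W)\le\nu V/8+O(\tau)\le(L-1+o(1))\log N .$$
Hence $H(X|W)\ge(1-o(1))\log N$. By the chain rule, there is a $k$ such that, with $U=(D_1,\dots,D_{k-1})$,
$$H(D_k|U,W)\ge(1-o(1))\frac{\log N}L .$$

Let $\Pi$ be the posterior probability of the true digit $D_k$ given $(U,W)$, and let $G_0=\{\Pi\le N^{-1/(2L)}\}$. We have $\log(1/\Pi)\le\log N+1/(N\Pi)$ and $\mathbb E[1/(N\Pi)]\le1$. Thus
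$$H(D_k|U,W)\le\frac{\log N}{2L}+\Pr(G_0)\log N+1,$$
and so $\Pr(G_0)\ge1/(2L)-o(1)$.

**Step 2: Imitating the unerased observations.** Define the function $m_t=\mathbb E[h_{t,X}|U,W^{t-1}]$. It satisfies $\|m_t\|_3^3\le\tau_t$, and its positive and negative parts $m_t^\pm$ have equal integrals.

For unerased $t$, set $\tilde Z_t=W_t$ with probability $1-m_t^-(W_t)/2$. Otherwise draw $\tilde Z_t$ from the density proportional to $m_t^+$. Write $h=h_{t,X}$ and $m=m_t$. Given $X$ and the past, $\tilde Z_t$ has density $1+f_t\ge1/4$, where
$$f_t=\frac{h+m}2+\zeta_t,\qquad \zeta_t=\frac{\kappa m^+-hm^-}4,\qquad \kappa=\frac{\int hm^-}{\int m^-}.$$
If $m=0$, take $\kappa=0$. By Cauchy–Schwarz and Hölder,
$$\|\kappa m^+\|_2^2\le B\kappa^2\!\int m^-\le B\!\int h^2m^-\le B\tau_t .$$
Also $\|hm^-\|_2^2\le\tau_t$, because $m^-\le1$. Thus $\zeta_t$ is bounded and $\|\zeta_t\|_2^2=O(\tau_t)$.

Let $s_t=\|h_{t,X}-m_t\|_2^2$ and $S=\sum_ts_t$. Conditional means minimize squared error, so $\mathbb ES\le V\le A$. Define
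$$\imath=\sum_{t\text{ unerased}}\log\frac{1+h_{t,X}/2}{1+m_t/2}(W_t),\qquad \Lambda=\sum_{t\text{ unerased}}\log\frac{1+f_t}{1+h_{t,X}}(\tilde Z_t),\qquad S'=\sum_{t\text{ erased}}s_t .$$
Condition each increment on $X$ and the past. By (8), the conditional means sum, respectively, to
$$\nu S/8+O(\tau),\qquad \nu S/8+O(\tau+\sqrt{\tau S}),\qquad(1-\nu)S .$$
By (9) and $s_t\le B^2$, the conditional variances sum to $O(S+\tau)$ in each case. Chebyshev's inequality for martingales now gives
$$\Lambda=\imath+o_P(A),\qquad S'/4=(p-1)\,\imath+o_P(A),$$
where we used $2(1-\nu)/\nu=p-1$. By Bayes' rule,
$$\imath=\log\frac{\Pr(X|U,W)}{\Pr(X|U)}\le I_k:=(L-k+1)\log N .$$
Consequently the event
$$G=G_0\cap\{\Lambda\le I_k+\gamma'A\}\cap\{S'/4\le(p-1)I_k+\gamma'A\}$$
eventually has probability at least $1/(3L)$.

**Step 3: Imitating the erased observations.** Let $\Xi$ consist of $U$, $W$, and the unerased $\tilde Z_t$. The event $G$ is determined by $(X,\Xi)$. Given $(X,\Xi)$, draw $X'$ from $\Pr(X\in\cdot\,|\Xi,G)$, choosing arbitrarily if $\Pr(G|\Xi)=0$. For erased $t$, independently draw $\tilde Z_t$ from the density
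$$1+f_t=1+(h_{t,X}+h_{t,X'})/2 .$$

Under $\Pr(\cdot|G)$, the points $X,X'$ are conditionally i.i.d. given $\Xi$. Exchanging them therefore preserves the law of $(X,X',\Xi,\tilde Z)$. The posterior of $X$ given $\Xi$ equals its posterior given $(U,W)$, so $G\subseteq G_0$ implies
$$\Pr(D_k=D_k'|G)\le\mathbb E\Big[\frac{N^{-1/(2L)}}{\Pr(G|\Xi)}\,\Big|\,G\Big]\le3LN^{-1/(2L)}=o(1).$$

Let $\Gamma=\frac18\sum_{t\text{ erased}}\|h_{t,X}-h_{t,X'}\|_2^2$. I.i.d. vectors satisfy $\mathbb E\|Y-Y'\|^2\le2\mathbb E\|Y-m\|^2$ for every fixed $m$, and $m_t$ is determined by $\Xi$. Hence
$$\mathbb E[\Gamma|G]\le\mathbb E[S'/4\,|G]\le(p-1)I_k+\gamma'A .$$
Since $I_k=O(A)$, Markov's inequality shows that the symmetric event
$$F=\{D_k\ne D_k',\ \Gamma\le(p-1)I_k+2\gamma'A\}$$
has conditional probability bounded away from zero. By (8), (9), and Chebyshev's inequality, conditionally on $G$,
$$\Lambda':=\sum_{t\text{ erased}}\log\frac{1+f_t}{1+h_{t,X}}(\tilde Z_t)=\Gamma+o_P(A).$$

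**Step 4: Change of measure.** Let $\psi(U,z)$ be digit $k$ of a support point with prefix $U$ that is nearest to $\hat X(z)$. On $F$, the guess $\psi(U,\tilde Z)$ is wrong for at least one of $X,X'$. By symmetry,
$$\Pr(F,\ \psi(U,\tilde Z)\ne D_k\,|\,G)\ge\tfrac12\Pr(F|G).$$
So there is a constant $c>0$ such that, eventually,
$$\Pr\big(\psi(U,\tilde Z)\ne D_k,\ \Lambda+\Lambda'\le pI_k+4\gamma'A\big)\ge c .$$

Fix $X$ and the erasure pattern. Generate the unerased pairs $(W_t,\tilde Z_t)$ in order, then $X'$, and then the erased $\tilde Z_t$. Each $\tilde Z_t$ has density $1+f_t$ given all earlier stages. Integrating in reverse order shows that weighting by $e^{-\Lambda-\Lambda'}$ turns the law of $(X,\tilde Z)$ into that of $(X,Z)$. Thus
$$\Pr(\psi(U,Z)\ne D_k)\ge ce^{-pI_k-4\gamma'A}.$$
A wrong digit forces $|\hat X-X|\ge\frac12(2N)^{-k}$, so
$$\mathbb E|\hat X-X|^p\ge c'N^{-p(L+1)}e^{-4\gamma'A}.$$
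Finally, $p(L+1)\log N=c_p\frac{L+1}{L-1}A+o(1)$. The right side is therefore at least $c''e^{-(c_p+0.9\gamma)A}$, which proves the lemma. $\blacksquare$

### C. Reduction to Independent Blocks

To obtain independent observations, we place the indices on $n$ slots, group some slots into blocks, and randomize independently within the blocks. We then map slots to users by an independent uniform permutation, which we reveal to the server. If the randomization preserves the counts, the resulting assignment is uniform among those with frequencies $\boldsymbol\alpha$, whatever the blocks are. We may thus use different blocks for different coordinates and add the bounds under one prior.

When bounding the risk for $\theta_j$, we also reveal all other entries. Every user with index $j$ will lie in a block, so reports outside the blocks are uninformative.

Let $\phi_{ijx}$ be the density of $Q_i(\cdot|j,x)$ relative to $\mu_i=Q_i(\cdot|1,0)$. We use only rational $x$. After removing a null set, these densities satisfy (2) pointwise and lie in $[e^{-2\epsilon},e^{2\epsilon}]$.

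**Lemma 3.** *To any mechanisms $Q^n$ one can associate a probability vector $\lambda$, depending only on $Q^n$, with the following property. Fix $\gamma\in(0,1/2)$, and suppose that $\epsilon\to0$ and $n\sigma\alpha_*^2\to\infty$. Let*
$$A_j=(1-\gamma)^{-2}n\sigma\alpha_j^2(v_j+\gamma).$$
*Draw independent $\theta_j\sim\pi_{A_j}$ and a uniform assignment with frequencies $\boldsymbol\alpha$. For all large $n$, uniformly over mechanisms, estimators, and $j$,*
$$\mathbb E|\hat\theta_j-\theta_j|^p\ge e^{-(c_p+\gamma)A_j}.$$

*Proof.* **The vector $\lambda$.** Define the functions
$$w_{ij}=\frac1\epsilon\log\frac{\sup_x\phi_{ijx}}{\inf_x\phi_{ijx}} .$$
By (2), $w_{ij}+w_{il}\le2$ for $j\ne l$. So at each output, at most one of the numbers $t_{ij}=(w_{ij}-1)^+$ is nonzero. Put $t_{i0}=1-\sum_jt_{ij}$. For $t\in[0,1]$ we have $(1+t)^2\le1+3t$ and $(1-t)^2\le1-t$. Hence $w_{ij}^2\le t_{i0}+4t_{ij}$. Setting $\lambda_j=\frac1n\sum_i\int t_{ij}\,d\mu_i$ for $0\le j\le d$ gives
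$$\sum_i\int w_{ij}^2\,d\mu_i\le nv_j .\tag{10}$$

**The blocks.** Fix $j$, and let $r=\lceil1/\gamma\rceil$ and $s=\lfloor(1-\gamma)r(1-\alpha_j)/\alpha_j\rfloor$. Split the slots with index $j$ into $\lceil n_j/r\rceil$ groups of size at most $r$. Complete each group to a block by adding $s$ slots that share one other index.

There are enough such slots. If $s\ge1$, the number of available disjoint sets is at least
$$\frac{n-n_j}s-d\ge\frac{n_j}{(1-\gamma)r}-d .$$
This eventually exceeds $n_j/r+1$, because $n_j/d\ge n\alpha_*^2\to\infty$. Moreover $r+s\ge(1-\gamma)r/\alpha_j$. So the fraction $\rho_t$ of slots with index $j$ in block $t$ is at most $\rho=\alpha_j/(1-\gamma)$. Shuffle each block uniformly.

**The conditions of Lemma 2.** Consider block $t$, with user set $\mathcal B_t$ and other index $l$. Let $M_t=\prod_{i\in\mathcal B_t}Q_i(\cdot|l,\theta_l)$ and $g_{ix}=\phi_{ijx}/\phi_{il\theta_l}-1$. Under $M_t$, the $g_{ix}$ are independent, centered, and bounded by $\xi=e^\epsilon-1$.

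Given $\theta_j=x$, the density of the block is the average of $\prod_{i\in\mathcal J}(1+g_{ix})$ over the random set $\mathcal J$ of its users with index $j$. Therefore $|h_{t,x}|\le e^{r\epsilon}-1=o(1)$, and
$$h_{t,x}=\sum_{\emptyset\ne\mathcal S\subseteq\mathcal B_t}\Pr(\mathcal S\subseteq\mathcal J)\prod_{i\in\mathcal S}g_{ix},\qquad\Pr(\mathcal S\subseteq\mathcal J)\le\rho_t^{|\mathcal S|}.$$
Terms with different $\mathcal S$ are orthogonal, even for different $x$. Put $y_t=|\mathcal B_t|\rho_t^2\xi^2\le r\xi^2=o(1)$. Then $\|h_{t,x}\|_2^2\le e^{y_t}-1\le2y_t$, and the terms with $|\mathcal S|\ge2$ contribute at most $y_t^2$. Since $\sum_ty_t\le n\rho^2\xi^2$, we obtain $\tau=o(n\sigma\rho^2)=o(A_j)$.

As $x$ varies, $g_{ix}$ ranges over an interval of length at most $e^\epsilon\epsilon w_{ij}$. Its variance under the prior is thus at most $e^{2\epsilon}\sigma w_{ij}^2$. Using $\phi_{il\theta_l}\le e^{2\epsilon}$, (10), and $v_j\le4$, we eventually have
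$$V\le e^{4\epsilon}n\sigma\rho^2v_j+o(n\sigma\rho^2)\le A_j .$$
All estimates are uniform in $j$ and $Q^n$, and $\min_jA_j\to\infty$. Lemma 2 applies with $B=2$. $\blacksquare$

### D. Proof of Theorem 1

Lemma 1 gives $r_p^{\boldsymbol\alpha}\le2\Phi(c_p/(1+\sinh\epsilon))$. Moving a fraction $\eta$ of the mass of $\lambda$ to mode $0$ shows that
$$\Phi(t)\le e^{-t\eta n\sigma\alpha_*^2}\,\Phi((1-\eta)t).$$
For small fixed $\eta$, this absorbs the factor $2$ and proves the upper bound in (3).

The numbers $(v_j+\gamma)/(1+\gamma)$ equal $v_j(\lambda')$ for a probability vector $\lambda'$. Summing Lemma 3 over $j$ therefore gives
$$r_p^{\boldsymbol\alpha}\ge\Phi\big((c_p+\gamma)(1+\gamma)(1-\gamma)^{-2}\big).$$
Since $\gamma$ is arbitrary, (3) follows.

For (4), let $T=4/\sum_{j\le\min(d,4)}\alpha_j^{-2}$. We claim that $\max_\lambda\min_j\alpha_j^2v_j=T$. The maximum is at most $T$ because $\sum_{j\le\min(d,4)}v_j\le4$. Conversely, put $z_j=T/\alpha_j^2$, with $z_j=0$ for $j>d$. Then $\lambda_0=z_4$ and $\lambda_j=(z_j-z_4)^+/4$ sum to one and give $v_j\ge z_j$.

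Hence $e^{-tn\sigma T}\le\Phi(t)\le de^{-tn\sigma T}$. Since $n\sigma T\sim A$ and $\log d=o(A)$, we obtain (4). $\blacksquare$

### E. Proof of Theorem 2

**Upper bound.** Apply Lemma 1 with $\beta_j=\delta$. Take $\lambda_0=1$ if $d\ge4$, and $\lambda_1=\dots=\lambda_d=1/d$ otherwise. Under either hypothesis, $\delta\sinh\epsilon\to0$.

**Lower bound under (a).** Take $\lambda$ from Lemma 3. The average of the $v_j$ is at most $\max(1,4/d)$. Let $R$ consist of the $\lceil\gamma d\rceil<d$ indices with the smallest $v_j$. Each of them has $v_j\le\max(1,4/d)/(1-\gamma)$. Give every index $n\delta$ users, and give all remaining users to an index outside $R$. Lemma 3 yields
$$r_p^\delta\ge\gamma d\,e^{-(c_p+O(\gamma))A}.$$
Since $A\to\infty$ and $\gamma$ is arbitrary, this suffices.

**Lower bound under (b).** By (a) and passage to subsequences, we may assume that $\epsilon$ stays in a compact subset of $(0,\infty)$. Constants $C$ depend only on that set. Fix a small $\gamma$, and let $\pi=\pi_{A'}$ with $A'=(1+C_0\gamma)A$. The constant $C_0$ is chosen below, and no constant $C$ depends on $\pi$. For $X\sim\pi$, define
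$$\bar\phi_i=\frac1d\sum_j\mathbb E\phi_{ijX},\qquad V_{ij}=\operatorname{Var}(\phi_{ijX}).$$

Fix an output, and let $a$ be the smallest $\phi_{ijx}$ over all $j$ and all support points $x$. Discard an index attaining it. By (2), the remaining values lie in $[a,e^\epsilon a]$. A variable in this interval with mean $\mu$ has variance at most $(e^\epsilon a-\mu)(\mu-a)\le\sigma\mu^2$. Apply this to $\phi_{iJX}$, with $J$ uniform on the remaining indices. Restoring the discarded index gives
$$\frac1d\sum_jV_{ij}\le\sigma\bar\phi_i^2+C/d .$$
So for large $d$ there is a set $R$ of $\lceil\gamma d\rceil$ indices such that
$$\sum_i\int\frac{V_{ij}}{\bar\phi_i}\,d\mu_i\le(1+C\gamma)n\sigma\qquad(j\in R).\tag{11}$$

Draw the entries independently from $\pi$. Give each index in $R$ to $n\delta$ uniformly placed users. Give the other users independent uniform indices outside $R$. The report of such a user has density
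$$\tilde\phi_i=\frac1{d-|R|}\sum_{l\notin R}\phi_{il\theta_l}.$$
Independence of the entries gives $\mathbb E|\tilde\phi_i-\bar\phi_i|\le C(\gamma+d^{-1/2})$. By Markov's inequality, for large $d$ we have $\sum_i\int|\tilde\phi_i-\bar\phi_i|\,d\mu_i\le C\gamma n$ with probability at least $1/2$ over $(\theta_l)_{l\notin R}$. On this event, (11) also holds with $\tilde\phi_i$ in place of $\bar\phi_i$, for a larger $C$.

Fix $j\in R$. At least $(1-\gamma)n$ slots are not used by $R\setminus\{j\}$. From these, form $n\delta$ blocks of size $m=\lfloor(1-\gamma)/\delta\rfloor$, each with one uniformly placed index $j$. Relative to the product of the densities $\tilde\phi_i$, block $t$ has
$$h_{t,x}=\frac1m\sum_{i\in\mathcal B_t}\Big(\frac{\phi_{ijx}}{\tilde\phi_i}-1\Big),\qquad e^{-\epsilon}\le1+h_{t,x}\le e^\epsilon .$$
The summands are independent, centered, and bounded. Hence $V\le m^{-2}(1+C\gamma)n\sigma\le A'$ for a suitable $C_0$. Also $\|h_{t,x}\|_3^3\le\|h_{t,x}\|_4^3\le Cm^{-3/2}$, so $\tau=O(n\delta^{5/2})=o(A)$. By Lemma 2, the total Bayes risk is at least
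$$\tfrac12\gamma d\,e^{-(c_p+\gamma)A'}.\tag{12}$$

It remains to remove the assignments with $\alpha_*<\delta$. Each index outside $R$ has a binomial count with mean at least $n/d$. We have $\limsup d\delta<1$ and $n/d\ge dA/\sigma$, so Chernoff's bound gives $\Pr(\alpha_*<\delta)\le de^{-cdA}$ for some $c>0$. We may take estimates in $[0,1]^d$, so the loss is at most $d$. These assignments thus contribute at most $d^2e^{-cdA}$, which is negligible compared with (12). Letting $\gamma\to0$ completes the proof. $\blacksquare$

### F. Proof of Theorem 3

Write $\Psi_j=n\beta_j\log(1+\sigma\beta_j)$ and $\Psi_*=\min_j\Psi_j$.

**Upper bound.** Let $K=(2e)^4$, and first suppose that $\beta_*e^\epsilon\le K$. Apply Lemma 1 with $\lambda_0=1$. Indices with $\beta_je^\epsilon\le K$ have $E_j\ge\Psi_j/(4(1+K))$, as required.

If any other index $j$ exists, then $e^\epsilon>K$. It follows that $n\beta_*\ge d$ and $\sigma\ge e^\epsilon/5$, so $E_j\ge n\beta_j/20$. Since $\Psi_*\le n\beta_*\log(1+K)$,
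$$E_j\ge c(d+\Psi_*).\tag{13}$$
All indices satisfying (13) together contribute at most $2de^{-c(d+\Psi_*)/2}\le Ce^{-c\Psi_*/2}$.

Now suppose that $t^2:=\beta_*e^\epsilon>K$. Use mode $0$ with different probabilities: the user's own bit has mean $t/(1+t)$, and the other bits have mean $q=t/(t+e^\epsilon)$. The odds ratio is $e^\epsilon$, so (2) holds. The server picks the cell with the most votes.

We have $qt\le\beta_*$. The mean of $t^{B_i(j,k)-B_i(j,k^*)}$ is therefore at most $1+\beta_*$ if $a_i\ne j$, and at most $2(1+\beta_*)/t$ if $a_i=j$. A given wrong cell wins with probability at most $(2e/t)^{n\beta_*}\le t^{-n\beta_*/2}$. So (7) holds with $E_j=\frac12n\beta_*\log t$ and $K_j$ chosen accordingly. This $E_j$ satisfies (13), because $1+\sigma\beta_*\le t^2$ and $n\beta_*\ge d$.

**Lower bound.** First let $\boldsymbol\alpha$ be known, and draw $\boldsymbol\theta$ uniformly from $\{0,1\}^d$. Fix $j$ and let $s=\lfloor(n-n_j)/(2n_j)\rfloor$. Form $n_j$ blocks, each with a slot $0$ of index $j$ and $s$ slots of other indices $l_1,\dots,l_s$. If $n_j\ge d$ and $s\ge1$, choose $l_1=\dots=l_s$ within each block. This is possible because $(n-n_j)/s-d\ge n_j$.

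If $s\ge1$, swap the index of slot $0$ with that of a uniformly chosen other slot in its block. Label the block's users by their slots. Let $M_i=Q_i(\cdot|l_i,\theta_{l_i})$ for $i\ge1$, and let $M_0=\frac1s\sum_iQ_0(\cdot|l_i,\theta_{l_i})$. Given $\theta_j=x$, the density of the block relative to $\prod_{i=0}^sM_i$ is
$$f_x=\sum_{i=1}^s\omega_i(y_0)L_{ix}(y_i),\qquad\omega_i=\frac1s\frac{dQ_0(\cdot|l_i,\theta_{l_i})}{dM_0},\qquad L_{ix}=\frac{dQ_i(\cdot|j,x)}{dM_i}.$$
The weights sum to one and are at most $e^\epsilon/s$. They equal $1/s$ if the $l_i$ coincide. Since $s\ge1/(6\alpha_j)$, either hypothesis gives $\omega:=\max_i\omega_i\le17\alpha_j$. If $s=0$, then $\alpha_j>1/3$. In that case we use the user's report law under any other index as reference, so $f_x$ has one term of weight $\omega=1\le17\alpha_j$.

Each $L_{ix}$ lies in $[e^{-\epsilon},e^\epsilon]$, has mean one, and so has variance at most $4\sigma$. Condition on $y_0$, and let $\mathcal A=\mathbb E\sqrt{f_0f_1}$ be the Hellinger affinity. First,
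$$1-\mathcal A\le\|\sqrt{f_0}-1\|_2^2+\|\sqrt{f_1}-1\|_2^2\le\operatorname{Var}f_0+\operatorname{Var}f_1\le8\sigma\omega .$$

Second, we claim that $\mathcal A\ge1/(3+36\sigma\omega)$. If $\omega\ge1/3$, this follows from $\mathcal A\ge e^{-\epsilon}\ge1/(2+4\sigma)$. Otherwise, split the terms into two sets, each of weight at least $1/3$. Keep only the first set in $f_0$ and only the second in $f_1$. The two partial sums are independent. After division by its weight, each is a variable $Y$ with mean one and variance at most $12\sigma\omega$. Hölder's inequality gives $\mathbb E\sqrt Y\ge(\mathbb EY^2)^{-1/2}$, which proves the claim.

Use the first bound if $\sigma\omega\le1/16$ and the second otherwise. This gives $\mathcal A\ge(1+\sigma\alpha_j)^{-C}$. Affinities multiply over the $n_j$ blocks, and the average error of a binary test is at least a quarter of the squared affinity. Hence
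$$\mathbb E|\hat\theta_j-\theta_j|^p\ge2^{-p-2}(1+\sigma\alpha_j)^{-2Cn_j}.$$
Summing over $j$ proves the bound for $r_p^{\boldsymbol\alpha}$. For $r_p^\delta$, apply it to a frequency vector with $d-1\ge d/2$ coordinates equal to $\delta$. $\blacksquare$
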